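# Optimal convergence rates of first-order methods under growth and flatness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best dimension-free rate that a deterministic first-order method can guarantee on smooth convex functions satisfying a growth condition of order $p>2$ and a flatness condition of order $\beta<p$. This rate is $n^{-r}$, with
$$r=\max\Big\{\frac{2p}{p-2},\ \frac{p\beta}{2(p-\beta)}\Big\}.$$
The rate $n^{-2p/(p-2)}$ known for the Nesterov scheme is therefore optimal if and only if $\beta\le 4p/(p+2)$. Beyond this threshold a method without inertia is optimal. Under a gradient form of flatness, we also determine the optimal exponent for every order of smoothness $k\le\beta$. It is attained by the Nesterov scheme with a step size that grows like a power of $n$. For finite $p$, each lower bound holds on a single function at every iteration.

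**Keywords:** convex optimization, Nesterov acceleration, growth condition, flatness condition, oracle complexity, lower bounds

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, for instance $\mathbb R^N$. We consider the problem
$$\min_{x\in\mathcal H}F(x),\tag{1.1}$$
where $F$ is convex, has a Lipschitz gradient, and attains its minimum $F^*$ on a set $X^*$. Given $x_0=x_1$, the inertial gradient algorithm computes
$$y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=y_n-\gamma_n\nabla F(y_n).\tag{1.2}$$
With a small constant step, gradient descent ($\alpha_n=0$) gives $F(x_n)-F^*=O(n^{-1})$. The Nesterov scheme ($\alpha_n=\frac n{n+b}$ with $b\ge3$) gives $O(n^{-2})$ [15, 18].

These rates improve if $F-F^*$ grows at least like the $p$-th power of the distance to $X^*$, with $p>2$. Gradient descent then reaches $O(n^{-p/(p-2)})$ [7]. Restarted accelerated methods reach $O(n^{-2p/(p-2)})$, which is optimal under this hypothesis alone [13, 17].

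Apidopoulos, Aujol, Dossal and Rondepierre [1] argue that a second property must be taken into account: the flatness of $F$ near $X^*$, measured by an exponent $\beta\le p$. For $\beta>2$ and a unique minimizer, they show that the Nesterov scheme has the rate $O(n^{-2p/(p-2)})$ when $b\ge\frac{\beta+2}{\beta-2}$. This exponent is optimal for the associated differential equation [5]. In their result, flatness decides how much friction is needed, but does not enter the exponent.

This leaves open what the optimal rate is under the two conditions together. Optimality for one differential equation says nothing about other algorithms, and the classical lower bounds impose no flatness.

We answer this question for all $\beta$ and all $p>2$. Flatness has no effect on the optimal rate up to the threshold $\beta=4p/(p+2)$. Past it, the optimal exponent increases, and it becomes infinite at $\beta=p$. For example, when $\beta=6$ and $p=8$, the rate of [1] is $n^{-8/3}$ and the optimal rate is $n^{-12}$.

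We then show that flatness also makes higher derivatives useful to first-order methods. For general convex functions they are of no help, since quadratics are already worst cases. In the example above, the optimal rate becomes $n^{-24}$ when the sixth derivative is bounded and flatness holds in its gradient form.

Section 2 introduces the geometric conditions. Section 3 states the results and compares them with the literature, and Section 4 proves them. The technical lemmas are proved in Appendices A and B.

## 2 Geometry of flat convex functions

We write $w(x)=F(x)-F^*$, $d(x)=\operatorname{dist}(x,X^*)$, and $\bar x$ for the projection of $x$ onto $X^*$. We choose the unit of length so that the hypotheses hold on the convex set $\Omega=\{d\le2\}$, and we always assume $d(x_0)\le1$. Derivatives are measured in operator norm.

**Definition 2.1.** Let $L,K>0$, and let $F$ be convex and differentiable with $X^*\neq\emptyset$.

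1. For an integer $k\ge2$, $F$ satisfies $S(k)$ if it is of class $C^{k-1}$ and both $\nabla F$ and $D^{k-1}F$ are $L$-Lipschitz on $\Omega$.
2. $F$ satisfies $\mathcal L(p)$ if $Kd^p\le w$ on $\Omega$. The condition $\mathcal L(\infty)$ is void.
3. $F$ satisfies $H(\beta)$ if $\beta w(x)\le\langle\nabla F(x),x-\bar x\rangle$ on $\Omega$.
4. $F$ satisfies $G(\beta)$ if $\|\nabla F\|^\beta\le Lw^{\beta-1}$ on $\Omega$.

Up to rescaling, $S(2)$, $\mathcal L(p)$ and $H(\beta)$ are the conditions of [1], written here without assuming a unique minimizer. Condition $G(\beta)$ is the gradient form of flatness. It is a reversed Łojasiewicz inequality, and is one of the hypotheses of [20]. The next lemma relates the two notions.

**Lemma 2.1.** *Assume $S(2)$ and let $\beta\ge2$.*

1. *If $H(\beta)$ holds, then $w\le Ld^\beta$ on $\Omega$.*
2. *If $w^{1/\beta}$ is convex and $w\le L'$ on $\{d\le3\}$, then $H(\beta)$ holds, and $G(\beta)$ holds with constant $\beta^\beta L'$.*
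3. *If $H(\beta)$ holds and $\langle\nabla F(x),x-\bar x\rangle\le\beta'w(x)$ on $\Omega$, then $G(\beta)$ holds with constant $(\beta')^\beta L$.*

*Proof.* Let $x\in\Omega\setminus X^*$, $g=\nabla F(x)$ and $u=g/\|g\|$.

1. Put $\varphi(t)=w(\bar x+t(x-\bar x)/d(x))$. Every point of this ray projects onto $\bar x$, so $H(\beta)$ makes $\varphi(t)/t^\beta$ nondecreasing on $(0,2]$. Thus $\varphi(t)\le\varphi(1)t^\beta\le Lt^\beta$ for $t\le1$. For $1\le t\le2$ we use $\varphi(t)\le Lt^2/2$.

2. For $f=w^{1/\beta}$, convexity gives $f(x)\le\langle\nabla f(x),x-\bar x\rangle$, which is $H(\beta)$. It also gives $\|\nabla f(x)\|\le f(x+u)\le(L')^{1/\beta}$, which is $G(\beta)$.

3. Let $t=(w(x)/L)^{1/\beta}\le d(x)$. By point 1 and convexity,
$$w(x)\ge w(\bar x+tu)\ge w(x)+t\|g\|-\beta'w(x).$$
Hence $\|g\|\le\beta'w(x)/t$. ∎

Convexity of $w^{1/\beta}$ is the original flatness hypothesis of [3]. The additional inequality in point 3 holds for every convex polynomial, by Markov's inequality on $[\bar x,x]$. It also holds under $H(p)$ and $\mathcal L(p)$, with $\beta'=2^pL/K$. Indeed, its left side is at most $w(2x-\bar x)\le 2^pLd^p$ when $d\le1$, and at most $Ld^2\le Ld^p$ otherwise.

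## 3 Main results and comments

### 3.1 Main results

A *first-order method* is a deterministic rule producing points $\xi_1=x_0,\xi_2,\dots$, where $\xi_{n+1}$ is an arbitrary function of the values and gradients of $F$ at $\xi_1,\dots,\xi_n$. The rule may depend on all the parameters of the class. Its error is
$$\operatorname{err}_n(F)=\min_{i\le n}w(\xi_i).$$
Algorithm (1.2) fits this definition if we list both $x_n$ and $y_n$.

Throughout, $c$ and $C$ denote positive constants that depend only on the parameters of the statement, never on $n$, on $F$ or on the dimension. Formulas at $p=\infty$ are understood as limits.

The first theorem concerns the class studied in [1].

**Theorem 3.1.** *Let $2<p\le\infty$ and $1\le\beta<p$. Let $\mathcal F$ be the class of functions satisfying $S(2)$, $H(\beta)$ and $\mathcal L(p)$, and put*
$$r=\max\Big\{\frac{2p}{p-2},\ \frac{p\beta}{2(p-\beta)}\Big\}.$$

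1. *There is a first-order method with $\operatorname{err}_n(F)\le Cn^{-r}$ for all $F\in\mathcal F$ and $n\ge1$. If $\beta\le\frac{4p}{p+2}$, the Nesterov scheme with a constant step is such a method. Otherwise, a restarted normalized gradient descent is.*
2. *If $\mathcal H=\ell^2$ and $L/K$ is large enough, every first-order method satisfies $\sup_{F\in\mathcal F}\operatorname{err}_n(F)\ge cn^{-r}$ for all $n\ge1$.*

To treat higher smoothness, we define, for $2\le k\le\beta<p$,
$$\sigma=\frac{2\beta(k-1)}{\beta+k-2}\in[2,\beta],\qquad r_k=\max\Big\{\frac{p\sigma}{p-\sigma},\ \frac{p\beta}{2(p-\beta)}\Big\}.\tag{3.1}$$
For $k=2$ we have $\sigma=2$ and $r_2=r$. For $k=\beta$ we have $\sigma=\beta$ and $r_k=p\beta/(p-\beta)$.

**Theorem 3.2.** *Assume that $F$ satisfies $S(k)$, $G(\beta)$ and $\mathcal L(p)$, with $2\le k\le\beta\le p$ and $p>2$.*

1. *Let $\beta<p\le\infty$ and $b\ge8r_k+1$. For every small enough $\gamma>0$, algorithm (1.2) with*
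$$\alpha_n=\frac n{n+b},\qquad\gamma_n=\gamma\,(n+b)^{r_k(1-2/p)-2}\tag{3.2}$$
*satisfies*
$$F(x_n)-F^*\le Cn^{-r_k},\qquad\|x_n-x_{n-1}\|\le Cn^{-1-r_k/p}.$$
*In particular, $(x_n)$ converges strongly to a minimizer when $p<\infty$.*

2. *Let $\beta=p<\infty$. For every small enough $\tau>0$, and then every small enough $\gamma>0$, algorithm (1.2) with $\alpha_n=1-\tau$ and $\gamma_n=\gamma(1-\tau/8)^{-n(1-2/p)}$ satisfies $F(x_n)-F^*\le C(1-\tau/8)^n$.*

*The thresholds for $\tau$ and $\gamma$ depend only on the parameters.*

The matching lower bound holds under both notions of flatness at once.

**Theorem 3.3.** *Let $2\le k\le\beta<p<\infty$ and $r'>r_k$. If $k=2$ or $k=\beta$, the value $r'=r_k$ is also allowed. There are constants $L,K,c>0$ with the following property. For every first-order method started at $0\in\ell^2$, there is a convex function $F$ such that:*

- *$F$ has a unique minimizer $x^*$, and $\|x^*\|\le1$;*
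- *$\nabla F$ and $D^{k-1}F$ are $L$-Lipschitz on the whole space;*
- *$(F-F^*)^{1/\beta}$ is convex on $\{d\le3\}$, and $F$ satisfies $H(\beta)$, $G(\beta)$ and $\mathcal L(p)$;*
- *$\operatorname{err}_n(F)\ge cn^{-r'}$ for every $n\ge1$.*

*For $p=\infty$ the same statement holds with a function $F$ depending on $n$.*

Together, Theorems 3.2 and 3.3 show that $r_k$ is the optimal exponent under $S(k)$, $G(\beta)$ and $\mathcal L(p)$. Here are some values.

| $(\beta,p)$ | exponent in [1] | $r_2$ | $r_3$ | $r_\beta$ |
|---|---|---|---|---|
| $(4,\infty)$ | $2$ | $2$ | $16/5$ | $4$ |
| $(4,6)$ | $3$ | $6$ | $48/7$ | $12$ |
| $(6,8)$ | $8/3$ | $12$ | $12$ | $24$ |

**Remark 1 (Smooth functions lie beyond the threshold).** Let $F$ be of class $C^4$ on $\mathbb R^N$ and satisfy the hypotheses of [1, Theorem 3.2], so that $\beta>2$. Its Hessian vanishes at $x^*$, hence so does its third derivative, and $w=O(d^4)$. Our analysis of normalized gradient descent uses flatness only through such a bound. For all these functions, it therefore gives the local rate $n^{-2p/(p-4)}$ if $p>4$, and a linear rate if $p=4$.

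**Remark 2 (The steps must grow).** Suppose that $\alpha_i\in[0,1]$ and $0<\gamma_i\le\gamma$ in (1.2). Take $F(x)=|x|^p$ and $x_0=t=(2\gamma pn^2)^{-1/(p-2)}$. By induction, $0\le x_i-x_{i+1}\le i\gamma pt^{p-1}$ and $x_i,y_i\in[t/2,t]$ for $i\le n$. So no choice of friction gives a worst-case rate better than $n^{-2p/(p-2)}$ with bounded steps.

### 3.2 Relation with earlier work

**The Nesterov scheme under geometric conditions.** After [1, 5], Aujol, Dossal, Labarrière and Rondepierre [4] obtained the rate $n^{-2p/(p-2)}$ for large $b$ without flatness or uniqueness. The upper bound in Theorem 3.1 below the threshold is therefore known. Growing steps are classical for proximal inertial methods, where they raise no stability problem [2]. Geometrically growing steps for gradient descent on homogeneous losses appear in [10]. Theorem 3.2 shows that flatness lets the explicit inertial scheme use steps large enough to be optimal.

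**Other uses of flatness.** Zhang, Mokhtari, Sra and Jadbabaie [20] obtain $O(n^{-\beta s/(s+1)})$ with a Runge–Kutta integrator of order $s$, under assumptions that include $G(\beta)$ and bounded derivatives of order $\beta$ and higher. Theorem 3.2 with $k=\beta$ and $p=\infty$ gives $O(n^{-\beta})$ with one gradient per step. Wilson, Mackey and Wibisono [19] obtain faster rates under the more restrictive hypothesis of strong smoothness, which bounds higher derivatives by powers of the gradient. Goujaud, Taylor and Dieuleveut [8] determine the exact complexity of nonsmooth convex functions with a quadratic upper bound.

Kuruzov, Vyguzov, Dorofeev and Gasnikov [11] give an adaptive method that exploits the smoothness and growth available at each accuracy level, with matching bounds for regular classes. The upper bound with exponent $p\sigma/(p-\sigma)$ rests on the same principle. Here the local smoothness is deduced from flatness and $S(k)$, and the lower bound has to respect both constraints.

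**Origin of the techniques.** The upper bound above the threshold in Theorem 3.1 combines Nesterov's analysis of normalized subgradient steps [16, §3.2] with restarts [13]. Our energy is a variant of those of [1, 4, 18], and we keep a non-descent error term as in [12]. The lower bound uses resisting oracles [14], the chain formalism of [6], and the idea of locally smoothing a maximum [9]. To our knowledge, the new ingredients are a maximum of tridiagonal chains, smoothed at a scale that depends on the level, and the gluing of all scales into one flat function.

**Scope.** Our lower bounds concern deterministic methods in high dimension. In $\mathbb R^N$ they hold for $n\le N/16$. Some such restriction is necessary, because cutting-plane methods converge linearly in fixed dimension. For $2<k<\beta$ we determine the exponent, but do not exclude a factor $n^{o(1)}$. For $k\ge3$ we do not determine the optimal exponent under $H(\beta)$ without $G(\beta)$.

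## 4 Convergence and complexity analysis

### 4.1 Outline of the proofs

The sublevel set $\{w\le\varepsilon\}$ lies within a distance of order $R=\varepsilon^{1/p}$ from $X^*$, and contains a ball of radius of order $\delta=\varepsilon^{1/\beta}$ around each minimizer. There are two ways to halve the error.

1. Ignoring smoothness, one can reach the inner ball in about $(R/\delta)^2$ steps.
2. Under $S(k)$ and $G(\beta)$, the curvature at level $\varepsilon$ is $O(\varepsilon^{1-2/\sigma})$. An accelerated method then needs about $R\varepsilon^{-1/\sigma}$ steps.

The smaller of these two counts is $\varepsilon^{-1/r_k}$. A single Lyapunov energy covers both mechanisms.

The lower bound must show that they cannot be combined into anything better. We use $J$ blocks of $M$ coordinates each. A maximum hides every block until the previous one has been explored, and a tridiagonal coupling reveals only one coordinate of the current block per query.

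### 4.2 The Lyapunov energy

Let $(\tau_n)_{n\ge0}$ be a nonincreasing sequence in $(0,1)$, and consider (1.2) with $\alpha_n=\tau_n(1-\tau_{n-1})/\tau_{n-1}$. The choice $\tau_n=\frac{b-1}{n+b}$ gives $\alpha_n=\frac n{n+b}$, and $\tau_n=\tau$ gives $\alpha_n=1-\tau$. We set
$$z_n=x_{n-1}+\frac{x_n-x_{n-1}}{\tau_{n-1}},\qquad w_n=w(x_n),\qquad v_n=\|z_n-x_{n-1}\|^2,\qquad m_n=\frac{\tau_n^2}{2\gamma_n}.$$
Direct substitution gives
$$y_n=(1-\tau_n)x_n+\tau_nz_n,\quad z_{n+1}=z_n-\frac{\gamma_n}{\tau_n}\nabla F(y_n),\quad x_{n+1}=(1-\tau_n)x_n+\tau_nz_{n+1},\tag{4.1}$$
$$\|z_n-x_n\|^2=(1-\tau_{n-1})^2v_n\le(1-\tau_n)v_n.\tag{4.2}$$
The energy and the descent defect are
$$E_n=2w_n+m_n\big(d(z_n)^2+v_n\big),\qquad e_n=F(x_{n+1})-F(y_n)+\frac{\gamma_n}2\|\nabla F(y_n)\|^2.$$

**Lemma 4.1.** *If $(m_n)$ is nonincreasing, then for all $n\ge1$,*
$$w_{n+1}+m_nd(z_{n+1})^2\le(1-\tau_n)w_n+m_nd(z_n)^2+e_n,\tag{4.3}$$
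$$E_{n+1}\le\Big(1-\frac{\tau_n}3\Big)E_n+\frac23\tau_nm_nd(x_n)^2+2e_n.\tag{4.4}$$

The next lemma controls $e_n$ for steps much larger than $1/L$.

**Lemma 4.2.** *Assume $S(k)$ and $G(\beta)$, with $2\le k\le\beta$. There is $c_0>0$ with the following property. Let $\tau\in(0,1)$ and $\varepsilon>0$, and suppose that*
$$0<\gamma\le c_0\max\{\varepsilon^{2/\sigma-1},\ \tau\varepsilon^{2/\beta-1}\}.\tag{4.5}$$
*Let $d(x),d(y)\le3/2$, $w(x)\le\varepsilon$ and $\|y-x\|^2\le2\gamma\varepsilon$. Then $y^+=y-\gamma\nabla F(y)$ satisfies*
$$F(y^+)-F(y)+\frac\gamma2\|\nabla F(y)\|^2\le\frac\tau8w(y^+).$$
*If $\gamma\le1/(3L)$, the conclusion holds under $S(2)$ alone.*

### 4.3 A hard function at one scale

Fix $2\le k\le\beta$ and $\eta>0$. Put $a=\frac{\beta-1}{k-1}\ge1$, so that $\sigma=\frac{2\beta}{a+1}$.

For $t\in\{a,\beta\}$, fix a convex increasing function $\psi_t$ on $[0,\infty)$ that is smooth on $(0,\infty)$, equals $\lambda^t$ on $[0,20]$, and is affine on $[21,\infty)$. It is obtained by multiplying the second derivative of $\lambda^t$ by a smooth cutoff.

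We call a function *regular at a point* if it is $C^{k-1}$, it vanishes at that point together with its derivatives of orders $1,\dots,k-1$, and these derivatives are globally $C$-Lipschitz. Here $C$ depends only on $\beta$, $k$ and $\eta$.

For $u=(u_{j,l})\in\mathbb R^{J\times M}$, let $\Delta_ju=(u_{j,l+1}-u_{j,l})_{l<M}$, and define
$$\mathcal N_j(u)=\frac{|u_{j,1}|}{\sqrt M}+\|\Delta_ju\|,\qquad\mathcal N(u)=\max_{j\le J}\mathcal N_j(u).$$
By the Cauchy–Schwarz inequality and $\|\Delta_j\|\le2$,
$$|u_{j,l}|\le\sqrt M\,\mathcal N_j(u),\qquad\frac{\|u\|}{M\sqrt J}\le\mathcal N(u)\le3\|u\|.\tag{4.6}$$
Fix $\theta_0\in(0,4^{-a}/2]$ such that $\theta_0\psi_a'\le1/8$. For $0<\theta\le\theta_0$, the smoothing scale at level $\lambda$ is
$$\ell(\lambda)=\theta\psi_a(\lambda).$$

**Lemma 4.3.** *For all $J,M\ge1$ and $0<\theta\le\theta_0$, there is a convex function $f$ on $\mathbb R^{J\times M}$, of class $C^k$ away from $0$, with the following properties.*

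1. *$\mathcal N\le f\le2\mathcal N$.*
2. *For $u\ne0$, the gradient $\nabla f(u)$ is a linear combination of the basis vectors $\mathbf e_{j,1}$ and the vectors $\Delta_j^*\Delta_ju$, over those $j$ for which $\mathcal N_j(u)>\mathcal N(u)-2\ell(2\mathcal N(u))$.*
3. *The function $\kappa\,\psi_\beta\circ f$ is regular at $0$ for $\kappa=\theta^{k-1}J^{-\eta}$. If $k=2$ and $M=1$, one may take $\kappa=\theta$.*

A translation of this function gives the building block of the lower bound.

**Lemma 4.4.** *Let $T\ge1$ be an integer and $0<R\le1$. There exist a dimension $T'\in[T,2T]$, a point $u^*\in\mathbb R^{T'}$ with $\|u^*\|\le R$, a convex function $V$ regular at $u^*$, and a number*
$$\varepsilon\ge c\,T^{-\eta}\min\Big\{\Big(\frac R{\sqrt T}\Big)^\beta,\Big(\frac RT\Big)^\sigma\Big\}\tag{4.7}$$
*with the following properties.*

1. *On the closed ball $B(u^*,3)$, the function $V^{1/\beta}$ is convex and $V(\xi)\ge\varepsilon R^{-\beta}\|\xi-u^*\|^\beta$.*
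2. *Let $1\le i\le T'$. If the coordinates of $\xi$ of index at least $i$ vanish, then $V(\xi)\ge\varepsilon$, and the coordinates of $\nabla V(\xi)$ of index greater than $i$ vanish.*

*If $k=2$ or $k=\beta$, the factor $T^{-\eta}$ in (4.7) can be omitted.*

### 4.4 Proofs

#### 4.4.1 Proof of Theorem 3.2

Let $K'=K^{-2/p}$ if $p<\infty$, and $K'=2$ otherwise. In both cases,
$$d(x)^2\le2\ \text{ and }\ w(x)\le\varepsilon\quad\Longrightarrow\quad d(x)^2\le K'\varepsilon^{2/p}.\tag{4.8}$$

**Part 1: choice of the sequences.** Let $A$ be a large constant. For point 1, take $\tau_n=\frac{b-1}{n+b}$ and $\varepsilon_n=A\tau_n^{r_k}$. For point 2, take $\tau_n=\tau$ and $\varepsilon_n=A(1-\tau/8)^n$. In both cases put
$$\gamma_n=4K'\tau_n^2\varepsilon_n^{2/p-1},\qquad\text{so that}\qquad m_n=\frac{\varepsilon_n^{1-2/p}}{8K'}.$$
These are the steps in the statement, and large values of $A$ correspond to small values of $\gamma$.

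We have
$$\tau_n\le2\tau_{n+1},\qquad 1-\frac{\tau_n}8\le\frac{\varepsilon_{n+1}}{\varepsilon_n}\le\frac{m_{n+1}}{m_n}\le1.\tag{4.9}$$
For point 1, this uses Bernoulli's inequality and $b\ge8r_k+1$.

Next we check (4.5) for $(\gamma_n,\tau_n,\varepsilon_n)$.

- If $1/r_k=1/\sigma-1/p$, then $\gamma_n\varepsilon_n^{1-2/\sigma}=4K'A^{-2/r_k}$.
- If $1/r_k=2/\beta-2/p$, then $\gamma_n\varepsilon_n^{1-2/\beta}/\tau_n=4K'A^{-1/r_k}$.
- If $\beta=p$, then $\gamma_n\varepsilon_n^{1-2/\beta}/\tau_n=4K'\tau$.

Thus (4.5) holds for every $n$ when $A$ is large and, in the last case, $\tau$ is small. We also take $A$ so large that $\varepsilon_1\ge2L$ and $m_1\ge L$.

**Part 2: induction.** We prove that for all $n\ge1$,
$$E_n\le\varepsilon_n,\qquad\widetilde E_n:=\frac{1-\tau_n}{m_n}w_n+d(z_n)^2\le2,\qquad d(x_n)^2\le2.\tag{4.10}$$
For $n=1$ we have $z_1=x_1$, $v_1=0$ and $w_1\le L/2$. By (4.8), $E_1\le L+\varepsilon_1/8\le\varepsilon_1$. The other two bounds follow from $d(x_1)\le1$ and $m_1\ge L$.

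Assume (4.10) at rank $n$. Since $d$ is convex, (4.1) gives $d(y_n)\le\sqrt2$. Moreover $\|y_n-x_n\|^2\le\tau_n^2v_n\le2\gamma_n\varepsilon_n$. Lemma 4.2 therefore yields
$$e_n\le\tau_nw_{n+1}/8.$$

Dividing (4.3) by $m_n$, we obtain
$$\frac{1-\tau_n/8}{m_n}w_{n+1}+d(z_{n+1})^2\le\widetilde E_n.$$
By (4.9), $(1-\tau_n/8)m_{n+1}/m_n\ge1-\tau_n/4\ge1-\tau_{n+1}$. Hence $\widetilde E_{n+1}\le2$, and then $d(x_{n+1})^2\le2$ by (4.1).

Finally, (4.8) gives $m_nd(x_n)^2\le\varepsilon_n/8$, and we have $2e_n\le\tau_nE_{n+1}/8$. So (4.4) implies
$$\Big(1-\frac{\tau_n}8\Big)E_{n+1}\le\Big(1-\frac{\tau_n}4\Big)\varepsilon_n\le\Big(1-\frac{\tau_n}8\Big)^2\varepsilon_n.$$
By (4.9), $E_{n+1}\le\varepsilon_{n+1}$. This proves (4.10).

The theorem follows from $w_n\le\varepsilon_n$ and $\|x_n-x_{n-1}\|^2=\tau_{n-1}^2v_n\le8K'\tau_{n-1}^2\varepsilon_n^{2/p}$. ∎

#### 4.4.2 Proof of Theorem 3.3

Assume first that $p<\infty$. Take $\eta=(r'-r_k)(1-\beta/p)$ if $r'>r_k$, and $\eta=1$ otherwise.

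**Part 1: gluing the scales.** Put $\omega=2^{-r'/p}$ and $\rho_\nu=\omega^\nu$ for $\nu\ge0$. Apply Lemma 4.4 with
$$T_\nu=2^\nu,\qquad R_\nu=\rho_\nu\sqrt{1-\omega^2},$$
and denote the resulting objects by $T'_\nu,u_\nu^*,V_\nu,\varepsilon_\nu$.

By (3.1), $r_k(1-\beta/p)\ge\beta/2$ and $r_k(1-\sigma/p)\ge\sigma$. Since $\sigma\le\beta$, the minimum in (4.7) is at least $cT_\nu^{-r'+(r'-r_k)(1-\beta/p)}$. In all the cases allowed by the theorem, it follows that
$$\varepsilon_\nu\ge cT_\nu^{-r'}=c\rho_\nu^p.\tag{4.11}$$

Write $\ell^2=\bigoplus_{\nu\ge0}\mathcal H_\nu$ with infinite-dimensional summands. Let $U_\nu:\mathbb R^{T'_\nu}\to\mathcal H_\nu$ be linear isometries, to be chosen in Part 3. Let $\Pi_\nu$ be the projector onto the orthogonal complement of the range of $U_\nu$ in $\mathcal H_\nu$, and $Q_\nu$ the projector onto $\bigoplus_{\mu\ge\nu}\mathcal H_\mu$. Define
$$F(x)=\sum_{\nu\ge0}\Big[V_\nu(U_\nu^*x)+\rho_\nu^{p-\beta}\psi_\beta(\|\Pi_\nu x\|)\Big]+\sum_{\nu\ge0}\rho_\nu^{p-\beta}\psi_\beta\big((\|Q_\nu x\|-\rho_\nu)_+\big).\tag{4.12}$$

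The point $x^*=\sum_\nu U_\nu u_\nu^*$ satisfies $\|Q_\nu x^*\|^2\le\sum_{\mu\ge\nu}R_\mu^2=\rho_\nu^2$. Hence $\|x^*\|\le1$ and $F(x^*)=0=F^*$.

Every term of (4.12) is convex, and is regular at $x^*$ by Lemmas 4.4 and B.2. The brackets depend on mutually orthogonal components of $x$, so their sum is regular by Lemma B.3. The weights of the second series are summable. Thus $\nabla F$ and $D^{k-1}F$ are globally Lipschitz, with a constant independent of the $U_\nu$.

On $B(x^*,3)$, the function $F^{1/\beta}$ is the $\ell^\beta$ norm of a sequence of nonnegative convex functions. It is therefore convex.

**Part 2: the growth condition.** Let $s=\|x-x^*\|\in(0,2]$, and let $\nu$ be the first index with $\rho_\nu\le s/8$. Then $\nu\ge1$ and $\rho_\nu>\omega s/8$.

If $\|Q_\nu(x-x^*)\|\ge s/2$, then $\|Q_\nu x\|-\rho_\nu\ge s/4$. The second series in (4.12) gives $F(x)\ge cs^p$.

Otherwise, let $s_\mu$ be the norm of the component of $x-x^*$ in $\mathcal H_\mu$, so that $\sum_{\mu<\nu}s_\mu\ge s/2$. By Lemma 4.4 and (4.11), the bracket of index $\mu$ is at least $c\rho_\mu^{p-\beta}s_\mu^\beta$. Summing a geometric series, we get
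$$\frac s2\le CF(x)^{1/\beta}\sum_{\mu<\nu}\rho_\mu^{1-p/\beta}\le CF(x)^{1/\beta}s^{1-p/\beta}.$$
Again $F(x)\ge cs^p$.

Thus $x^*$ is the unique minimizer and $\mathcal L(p)$ holds. Conditions $H(\beta)$ and $G(\beta)$ follow from Lemma 2.1, after enlarging $L$.

**Part 3: choice of the isometries.** We choose the columns of the $U_\nu$ while the method runs. When it produces $\xi_i$, we choose the $i$-th column of every $U_\nu$ with $T'_\nu\ge i$. We take a unit vector of $\mathcal H_\nu$ orthogonal to the previous columns and to $\xi_1,\dots,\xi_i$.

Whatever the later choices are, the coordinates of $U_\nu^*\xi_i$ of index at least $i$ vanish. So $U_\nu^*\xi_i$ and $\Pi_\nu\xi_i$ are already determined. By Lemma 4.4, the vector $U_\nu\nabla V_\nu(U_\nu^*\xi_i)$ involves only columns already chosen. The second series in (4.12) does not depend on the $U_\nu$. Hence $F(\xi_i)$ and $\nabla F(\xi_i)$ are determined at step $i$, and so is $\xi_{i+1}$.

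This induction defines a single function $F$ on which the method produces the sequence $(\xi_i)$. Given $n$, choose $\nu$ with $n\le2^\nu<2n$. For every $i\le n$, Lemma 4.4 and (4.11) give
$$F(\xi_i)\ge V_\nu(U_\nu^*\xi_i)\ge\varepsilon_\nu\ge cn^{-r'}.$$

For $p=\infty$, apply Lemma 4.4 once, with $T=n$ and $R=1$, and take $F(x)=V(U^*x)+\psi_\beta(\|x-UU^*x\|)$. The same choice of columns gives $\operatorname{err}_n(F)\ge\varepsilon\ge cn^{-r'}$. ∎

For a fixed $n$, only the summands with $2^\nu<2n$ are needed, and $\dim\mathcal H_\nu\ge2T'_\nu$ suffices. The construction then fits in any dimension $N\ge16n$.

#### 4.4.3 Proof of Theorem 3.1

Point 2 follows from Theorem 3.3 with $k=2$, $r'=r$, and $\max\{\beta,2\}$ in place of $\beta$. Indeed, multiplying $F$ by a constant multiplies both $L$ and $K$ by that constant.

For point 1, suppose first that $\beta\le4p/(p+2)$, which means $r=2p/(p-2)$. In Section 4.4.1, take this value in place of $r_k$. The step is then constant, and is at most $1/(3L)$ for large $A$. By the last sentence of Lemma 4.2, the proof applies without any flatness assumption.

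Suppose now that $\beta>4p/(p+2)$, so that $\beta>2$ and $1/r=2/\beta-2/p$. Consider the normalized step
$$x^+=x-hu,\qquad u=\nabla F(x)/\|\nabla F(x)\|,\tag{4.13}$$
the method being stopped if the gradient vanishes.

Let $d(x)\le1$ and $t=\langle u,x-\bar x\rangle\in[0,1]$. The vector $\bar x+tu-x$ is orthogonal to $\nabla F(x)$. Convexity and Lemma 2.1 then give $w(x)\le w(\bar x+tu)\le Lt^\beta$. So if $w(x)>Lh^\beta$, we have $t>h$ and
$$d(x^+)^2\le d(x)^2-2ht+h^2<d(x)^2-h^2.$$
Consequently, if (4.13) is started at distance at most $R\le1$ from $X^*$, one of its first $\lceil R^2/h^2\rceil$ points satisfies $w\le Lh^\beta$.

We run this iteration in stages $j=0,1,\dots$, with $K=L$ by convention if $p=\infty$. Stage $j$ uses $\lceil R_j^2/h_j^2\rceil$ points, where
$$h_j=(2^{-j}K/L)^{1/\beta},\qquad R_0=1,\qquad R_j=2^{-(j-1)/p}\quad(j\ge1).$$
Stage $0$ starts at $x_0$. Each later stage starts at the best point found so far if $p<\infty$, and at $x_0$ if $p=\infty$.

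When $p<\infty$, convexity and $\mathcal L(p)$ show that any point with $w\le K$ lies in $\Omega$ and satisfies $d\le(w/K)^{1/p}$. By induction, stage $j$ starts within distance $R_j$ of $X^*$ and finds a point with $w\le2^{-j}K$.

Stages $0,\dots,j$ use at most $C\sum_{i\le j}2^{i/r}\le C2^{j/r}$ points. Hence $\operatorname{err}_n(F)\le Cn^{-r}$. ∎

When $\beta=p$ the stages have bounded length, which gives the linear rate mentioned in Remark 1.

## A Proofs of the lemmas of Sections 4.2 and 4.3

**Proof of Lemma 4.1.** Write $g=\nabla F(y_n)$ and let $u\in\mathcal H$. By convexity and (4.1),
$$w(y_n)\le(1-\tau_n)w_n+\tau_nw(u)+\tau_n\langle g,z_n-u\rangle,$$
$$m_n\|z_{n+1}-u\|^2=m_n\|z_n-u\|^2-\tau_n\langle g,z_n-u\rangle+\frac{\gamma_n}2\|g\|^2.$$
Adding these relations gives
$$w_{n+1}+m_n\|z_{n+1}-u\|^2\le(1-\tau_n)w_n+\tau_nw(u)+m_n\|z_n-u\|^2+e_n.$$
The choice $u=\bar z_n$ yields (4.3). The choice $u=x_n$, together with (4.2), yields
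$$w_{n+1}+m_nv_{n+1}\le w_n+(1-\tau_n)m_nv_n+e_n.$$
We add this to (4.3) and use $m_{n+1}\le m_n$:
$$E_{n+1}\le E_n-\tau_n(w_n+m_nv_n)+2e_n.$$
Since $d(z_n)^2\le2d(x_n)^2+2v_n$, we also have $E_n\le3(w_n+m_nv_n)+2m_nd(x_n)^2$. This gives (4.4). ∎

**Proof of Lemma 4.2.** Write $g=\nabla F(y)$. We may assume $g\ne0$ and $c_0\le1$.

If $\gamma\le1/(3L)$, then $\gamma\|g\|\le1/2$ and $y^+\in\Omega$. The usual descent inequality shows that the left side of the conclusion is nonpositive. For small $c_0$, this covers the case $\gamma\le c_0\varepsilon^{2/\sigma-1}$ whenever $k=2$ or $\varepsilon\ge2^{-\beta}$.

In the two remaining cases, treated below, we have $\gamma\le\varepsilon^{2/\beta-1}$. Hence $\|y-x\|\le\sqrt2\,\varepsilon^{1/\beta}$. By $G(\beta)$, the function $w^{1/\beta}$ is $L^{1/\beta}$-Lipschitz on $\Omega$. It follows that $w(y)\le C\varepsilon$.

*Case 1: $\gamma\le c_0\tau\varepsilon^{2/\beta-1}$.* Condition $G(\beta)$ gives
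$$\gamma\|g\|\le Cc_0\tau\,w(y)^{1/\beta},\qquad\gamma\|g\|^2\le Cc_0\tau\,w(y).$$
Since $w(y)\le2L$, we have $y^+\in\Omega$ for small $c_0$. The Lipschitz property of $w^{1/\beta}$ then gives $|w(y^+)-w(y)|\le Cc_0\tau\,w(y)$. For small $c_0$, the left side of the conclusion is thus at most $\tau w(y)/16$, and $w(y)\le2w(y^+)$.

*Case 2: $\gamma\le c_0\varepsilon^{2/\sigma-1}$, with $k\ge3$ and $\varepsilon<2^{-\beta}$.* Put
$$\varphi(t)=F(y-tg/\|g\|),\qquad h=\varepsilon^{\frac{\beta-1}{\beta(k-1)}}\le\varepsilon^{1/\beta}<\tfrac12.$$
For $|t|\le h$, the point $y-tg/\|g\|$ lies in $\Omega$ and satisfies $w\le C\varepsilon$. So $G(\beta)$ gives $|\varphi'|\le Ch^{k-1}$ on $[-h,h]$.

Let $P$ be the Taylor polynomial of $\varphi'$ at $0$, of degree $k-2$. By $S(k)$, on $[-h,h]$,
$$|\varphi'-P|\le Lh^{k-1},\qquad|\varphi''-P'|\le Lh^{k-2}.$$
Therefore $|P|\le Ch^{k-1}$, and Markov's inequality gives $|P'|\le Ch^{k-2}$. We conclude that
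$$\varphi''\le Ch^{k-2}=C\varepsilon^{1-2/\sigma}\quad\text{on }[-h,h].$$
For small $c_0$ we have $\gamma\|g\|\le h$, and $\gamma\varphi''\le1$ on this interval. Taylor's formula gives $F(y^+)\le F(y)-\gamma\|g\|^2/2$. ∎

**Proof of Lemma 4.3.** Let $q\ge k+2$ be an integer, fixed at the end in terms of $k$ and $\eta$.

*Step 1: smoothing at a fixed scale.* For $h>0$ and each of the $2J$ indices $i=(j,\pm)$, put
$$t_i(u,h)=\pm\frac{u_{j,1}}{\sqrt M}+\sqrt{h^2+\|\Delta_ju\|^2},$$
and define
$$\Sigma(u,h)=\min_{\mu\in\mathbb R}\Big\{\mu+h+\frac hq\sum_i\Big(\frac{t_i(u,h)-\mu}h\Big)_+^q\Big\}.\tag{A.1}$$
The function $(t,h)\mapsto t_+^q/h^{q-1}$ is jointly convex and nondecreasing in $t$. So the expression in braces is convex in $(u,h,\mu)$, and $\Sigma$ is convex.

The minimizer $\mu$ is the unique solution of
$$\sum_i\pi_i^{q-1}=1,\qquad\pi_i=\Big(\frac{t_i-\mu}h\Big)_+.\tag{A.2}$$
By the implicit function theorem, $\mu$ and $\Sigma$ are of class $C^k$. Moreover $0\le\pi_i\le1$ and $\max_it_i-h\le\mu<\max_it_i$. Since $\mathcal N\le\max_it_i\le\mathcal N+h$, we obtain
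$$\mathcal N(u)\le\Sigma(u,h)\le\mathcal N(u)+3h,\qquad\pi_{(j,\pm)}>0\ \Rightarrow\ \mathcal N_j(u)>\mathcal N(u)-2h.\tag{A.3}$$
Differentiating (A.1) at the minimizer gives
$$\nabla_u\Sigma=\sum_i\pi_i^{q-1}\nabla_ut_i,\qquad\partial_h\Sigma=1-\frac{q-1}q\sum_i\pi_i^q+\sum_i\pi_i^{q-1}\partial_ht_i\in[0,2].\tag{A.4}$$

*Step 2: adapting the scale to the level.* Let $u\neq0$. Since $0\le\ell'\le1/8$, the function $\lambda\mapsto\lambda-\Sigma(u,\ell(\lambda))$ has derivative at least $3/4$. It tends to $-\mathcal N(u)$ as $\lambda\to0$. Let $f(u)$ be its unique zero, and set $f(0)=0$. The function $f$ is $C^k$ away from $0$.

By (A.3) and $\ell(\lambda)\le\lambda/8$, we have $\mathcal N\le f\le\mathcal N+3f/8$. This proves point 1. The gradient $\nabla f(u)$ is a multiple of $\nabla_u\Sigma(u,\ell(f(u)))$, so point 2 follows from (A.3), (A.4) and $f\le2\mathcal N$.

The function $\Sigma(u,\ell(\lambda))$ is convex in $(u,\lambda)$, because $\ell$ is convex and $\Sigma$ is convex and nondecreasing in $h$. For every $u$ and every $\lambda>0$, the inequality $f(u)\le\lambda$ is equivalent to $\Sigma(u,\ell(\lambda))\le\lambda$. Hence $f$ is convex.

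*Step 3: bounds on the derivatives.* Fix $u_0\neq0$. Let $\lambda_0=f(u_0)$ and $h_0=\ell(\lambda_0)$, and let $\mu_0$ be the corresponding solution of (A.2). We use the rescaled variables
$$(u,\lambda,\mu)=(u_0,\lambda_0,\mu_0)+h_0(\tilde u,\tilde\lambda,\tilde\mu).$$
In this step, "derivatives" are those of orders $1$ to $k$ in the rescaled variables, evaluated at the origin.

The function $\ell(\lambda)/h_0$ equals $1$ at the origin. Its $j$-th derivative is $\theta h_0^{j-1}\psi_a^{(j)}(\lambda_0)$. This is bounded by $C$, because $h_0\le\lambda_0$, $a\ge1$, and $\psi_a$ is affine at infinity.

Each $t_i(u,\ell(\lambda))/h_0$ is the sum of an affine function and the Euclidean norm of $(\ell(\lambda),\Delta_ju)/h_0$. This vector has norm at least $1$ at the origin, so the derivatives of $t_i/h_0$ are bounded by $C$. The same then holds for $(t_i-\mu)/\ell(\lambda)$ whenever its value lies in $(0,1]$. For the other indices, the derivatives of $\pi_i^{q-1}$ and $\pi_i^q$ vanish.

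Consequently, the derivatives of $\sum_i\pi_i^{q-1}$ and $\sum_i\pi_i^q$, as functions of $(\tilde u,\tilde\lambda,\tilde\mu)$, are bounded by
$$C\sum_i\pi_i^{q-1-k}\le C(2J)^{k/(q-1)},$$
by (A.2) and Hölder's inequality. Also
$$\Big|\partial_{\tilde\mu}\sum_i\pi_i^{q-1}\Big|=(q-1)\sum_i\pi_i^{q-2}\ge1.$$
Lemma B.1, applied to (A.2), bounds the derivatives of $\tilde\mu(\tilde u,\tilde\lambda)$ by $CJ^{C_k/q}$, where $C_k$ depends only on $k$.

By the chain rule, a bound of the same form holds for $(\lambda-\Sigma(u,\ell(\lambda)))/h_0$. The derivative of this function in $\tilde\lambda$ is at least $3/4$. A second application of Lemma B.1 gives, in the original variables and with a larger $C_k$,
$$\|D^jf(u)\|\le\Gamma\,\ell(f(u))^{1-j}\quad(1\le j\le k),\qquad\Gamma=CJ^{C_k/q}.\tag{A.5}$$
We choose $q$ with $kC_k/q\le\eta$. Since $\ell(f)\ge\theta\min\{f,1\}^a$, Lemma B.2 proves the first assertion of point 3.

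*Step 4: the case $k=2$, $M=1$.* Here $t_{(j,\pm)}=\pm u_j+h$. Substituting $\mu=\mu_0+h-h_0$ in (A.1) gives a $C^2$ majorant of $\Sigma$ that touches it at $(u_0,h_0)$. Therefore, in any direction $(\dot u,\dot h)$,
$$0\le D^2\Sigma(u_0,h_0)[\dot u,\dot h]^2\le\frac{q-1}{h_0}\sum_{i=(j,\pm)}\pi_i^{q-2}(\pm\dot u_j-\pi_i\dot h)^2\le\frac C{h_0}\big(\|\dot u\|^2+\dot h^2\big).$$
The first derivatives of $\Sigma$ are bounded by (A.4). The second application of Lemma B.1 in Step 3 now gives (A.5) with $\Gamma=C$, and Lemma B.2 concludes. ∎

**Proof of Lemma 4.4.** We will choose $J$, $M$ and $\theta\le\theta_0$ such that $T\le JM\le2T$ and
$$\theta J\delta^{a-1}\le\theta_0,\qquad\text{where }\delta=\frac R{2M\sqrt J}.\tag{A.6}$$
Given such a choice, let $T'=JM$ and order the coordinates lexicographically. With $f$ and $\kappa$ from Lemma 4.3, put
$$\delta_j=\delta\Big(2-\frac jJ\Big),\qquad u^*_{j,l}=\sqrt M\,\delta_j,\qquad V(\xi)=\kappa\,\psi_\beta\big(f(\xi-u^*)\big),\qquad\varepsilon=\kappa\delta^\beta.$$
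Then $\|u^*\|\le R$, and $V$ is convex and regular at $u^*$.

*Point 1.* On $B(u^*,3)$ we have $f(\xi-u^*)\le18$ by (4.6). Thus $V^{1/\beta}=\kappa^{1/\beta}f(\cdot-u^*)$ is convex there. The lower bound on $V$ follows from $f(u)\ge\mathcal N(u)\ge\delta\|u\|/R$.

*Point 2.* Let $(j,l)$ be the $i$-th index and $u=\xi-u^*$. Since $\xi_{j,M}=0$, (4.6) gives $\mathcal N(u)\ge\delta_j\ge\delta$. Hence $V(\xi)\ge\varepsilon$.

By (A.6) and $\theta_0\le4^{-a}/2$, we have $2\ell(2\delta_j)\le2\theta(4\delta)^a\le\delta/J$. The function $\lambda\mapsto\lambda-2\ell(2\lambda)$ is increasing. So for every $j'>j$,
$$\mathcal N_{j'}(u)=\delta_{j'}\le\delta_j-\frac\delta J\le\delta_j-2\ell(2\delta_j)\le\mathcal N(u)-2\ell(2\mathcal N(u)).$$
By Lemma 4.3, these blocks do not contribute to the gradient.

In block $j$ we have $\Delta_j^*\Delta_ju=\Delta_j^*\Delta_j\xi$, because $u^*$ is constant on the block. The matrix $\Delta_j^*\Delta_j$ is tridiagonal, so this vector is supported on the first $l$ coordinates of the block. The same is true of $\mathbf e_{j,1}$. This proves point 2.

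*Parameters for $k=2$.* Take $J=T$, $M=1$ and $\theta=\theta_0\min\{1,\delta^{1-a}/T\}$. Then (A.6) holds. Since $a=\beta-1$, $\kappa=\theta$ and $\delta=R/(2\sqrt T)$,
$$\varepsilon=\theta_0\min\{\delta^\beta,\delta^2/T\}.$$
This is (4.7) without the factor $T^{-\eta}$.

*Parameters for $k\ge3$.* Take
$$\theta=\theta_0,\qquad J=\Big\lfloor\min\Big\{T,\ (T/R)^{\frac{2(a-1)}{a+1}}\Big\}\Big\rfloor,\qquad M=\lceil T/J\rceil.$$
Then $T\le JM\le2T$ and $\frac{R\sqrt J}{4T}\le\delta\le\frac{R\sqrt J}{2T}$. The upper bound on $\delta$ gives $J\delta^{a-1}\le J^{(a+1)/2}(R/T)^{a-1}\le1$, which is (A.6). The lower bound gives
$$\delta\ge c\min\{R/\sqrt T,\ (R/T)^{2/(a+1)}\}.$$
Since $\kappa=\theta_0^{k-1}J^{-\eta}$ and $J\le T$, we obtain (4.7). If $k=\beta$, then $a=1$ and $J=1$, so the factor $T^{-\eta}$ is not needed. ∎

## B Auxiliary lemmas

The constants in this appendix do not depend on the dimension.

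**Lemma B.1.** *Let $\Phi(v,z)$ be a real function of class $C^k$, with $z\in\mathbb R$. Suppose that at some point its derivatives of orders $1$ to $k$ are bounded by $A\ge1$, and that $|\partial_z\Phi|\ge1/2$. Then, at that point, the derivatives of orders $1$ to $k$ of the implicit function $z(v)$ are bounded by $C_kA^{C_k}$, where $C_k$ depends only on $k$.*

*Proof.* Differentiate the identity $\Phi(v,z(v))=\text{const}$ a number $j$ of times. This expresses $\partial_z\Phi\,D^jz$ as a sum of a number of terms depending only on $j$. Each term contains one derivative of $\Phi$ and at most $j$ derivatives of $z$, all of order less than $j$. The bound follows by induction on $j$. ∎

**Lemma B.2.** *Let $\varphi\ge0$ be a continuous convex function with a nonempty zero set $Z$, of class $C^k$ outside $Z$. Write $\hat\varphi=\min\{\varphi,1\}$. Suppose that, for some $\theta\in(0,1]$ and $\Gamma\ge1$,*
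$$\|D^j\varphi\|\le\Gamma(\theta\hat\varphi^a)^{1-j}\quad\text{outside }Z,\qquad1\le j\le k.$$
*Then $W=\theta^{k-1}\Gamma^{-k}\psi_\beta\circ\varphi$ is regular at every point of $Z$.*

*In particular, $\psi_\beta((\|Px\|-\rho)_+)$ is regular at each of its zeros, uniformly in $\rho\ge0$ and in the orthogonal projector $P$.*

*Proof.* Put $h=\theta\hat\varphi^a\le\hat\varphi$, so that $h^{k-1}=\theta^{k-1}\hat\varphi^{\beta-1}$. For $1\le i\le k$ we have $|\psi_\beta^{(i)}(\varphi)|\le C\hat\varphi^{\beta-i}$. By the chain rule, outside $Z$ and for $1\le j\le k$,
$$\|D^jW\|\le C\theta^{k-1}\sum_{i=1}^j\hat\varphi^{\beta-i}h^{i-j}\le C\theta^{k-1}\hat\varphi^{\beta-1}h^{1-j}=Ch^{k-j}\le C\hat\varphi^{k-j}.$$
Since $\varphi$ is Lipschitz and $\beta\ge k$, it follows that $W$ is $C^{k-1}$ and that its derivatives of order less than $k$ vanish on $Z$. A line meets $Z$ in an interval, possibly empty, outside of which the derivatives of orders $2,\dots,k$ are bounded by $C$. This gives the Lipschitz bounds.

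For $\varphi=(\|Px\|-\rho)_+$ we have $\|D^j\varphi\|\le C\|Px\|^{1-j}\le C\hat\varphi^{a(1-j)}$ outside $Z$. So the hypothesis holds with $\theta=1$ and $\Gamma=C$. ∎

**Lemma B.3.** *Let $x^*=(x^*_\nu)$ belong to a Hilbert sum $\bigoplus_\nu\mathcal H_\nu$. If each $W_\nu:\mathcal H_\nu\to\mathbb R$ is regular at $x_\nu^*$, with a common constant, then $W(x)=\sum_\nu W_\nu(x_\nu)$ is regular at $x^*$.*

*Proof.* With $s_\nu=\|x_\nu-x_\nu^*\|$, we have $|W_\nu|\le Cs_\nu^2$ and $\|D^jW_\nu\|\le Cs_\nu$ for $1\le j<k$. The norm of a block-diagonal $j$-linear form is the $\ell^2$ norm of the block norms if $j=1$, and is at most their supremum if $j\ge2$. So $W$ is finite, and the forms $\bigoplus_\nu D^jW_\nu(x_\nu)$ are well defined and $C$-Lipschitz in $x$.

For an increment $y$ and $0\le j\le k-2$, the first-order Taylor remainder of $D^jW_\nu$ is at most $C\|y_\nu\|^2$. The total remainder is thus at most $C\|y\|^2$, so these forms are the successive derivatives of $W$. ∎
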